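# The Rank Exponent 2/7 for Maxout Switch Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a random rank-$K$ Maxout unit with iid weight coordinates of variance $\sigma^2$ and an independent bias of density at most $B$. Along a path of length $L$, the best known distribution-free bound on its expected number of switches is $N/\sqrt3$, where $N=KB\sigma L$. We show that for a polygonal path with $m$ segments the expectation is at most $C\min\{N,m^{5/7}N^{2/7}\}$, with $C$ independent of the dimension. Examples in the same model attain this order whenever $N\le mK^{7/4}$. At fixed length and number of segments, the optimal dimension-free rank order is therefore exactly $K^{2/7}$. The proof exchanges coordinates between candidates that nearly touch the upper envelope. Independence is essential, since without it the optimal exponent is $1/3$. For paths of total curvature at most $\kappa$, where $\kappa\ge1$, we obtain the sharp order $\min\{N,\sqrt{\kappa N}\}$. On every fixed rectifiable path the expectation is $o(K)$, uniformly over the admissible laws.

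## 1 Introduction

A Maxout unit outputs the largest of $K$ affine functions, called candidates [9]. The number of times the winning candidate changes along a path is a basic measure of its complexity. Goujon, Etemadi, and Unser [10] bounded the expectation of this count by a quantity quadratic in $K$, and conjectured a linear bound. The manuscript [15] proved the conjecture in the form
$$\mathbb E\,\mathrm{kt}^\gamma\le KB\sigma L/\sqrt3 .\tag{1.1}$$
It also showed that the coefficient is optimal as a supremum over all laws and paths.

The extremal paths of [15] are segments whose length tends to zero at fixed rank. They leave open how the count can grow with the rank along a path of given size. We determine this growth up to universal constants. With $B,\sigma,L$ fixed, the worst-case orders over all laws and dimensions are as follows.

| Paths | Original iid-coordinate model | Dependent coordinates allowed |
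|---|---|---|
| Polygonal, boundedly many segments | $K^{2/7}$ | $K^{1/3}$ |
| Bounded total curvature | $K^{1/2}$ | $K^{1/2}$ |

In all four cases (1.1) gives order $K$.

The main result is the exponent $2/7$. Along a segment, switches correspond to edges of a planar random convex hull, and the classical cap-covering method [3, 14] leads to a cube root. The planar points here are projections of a product measure of arbitrarily high dimension. We prove that this structure improves the cube root to a fourth root on bounded ranges of slopes. The finite variance controls large slopes, and balancing the two estimates gives $2/7$. Curved paths require a separate argument, based on the jump in slope at each switch.

## 2 Setup and main results

This section fixes the models and states the results, first for polygonal paths and then for curved ones. The letters $c,C$ denote positive universal constants.

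Let $K\ge2$, and let $(W_j,\beta_j)\in\mathbb R^d\times\mathbb R$, $1\le j\le K$, be iid copies of $(W,\beta)$. Let $\gamma:[0,L]\to\mathbb R^d$ be a deterministic path parameterized by arclength, with tangent $u=\dot\gamma$. The score of candidate $j$ is $f_j(s)=W_j^\top\gamma(s)+\beta_j$.

As in [15], a *switch* is a parameter $s\in(0,L)$ at which exactly two scores are maximal and their difference changes sign. We write $\mathrm{kt}^\gamma$ for the number of switches, so retraced portions count repeatedly. The switch density is $\mathrm{kt}^\gamma/L$.

Fix $B,\sigma>0$. We use three nested models.

- **(G)** $\operatorname{Cov}(W)\preceq\sigma^2I_d$, and the conditional law of $\beta$ given $W$ has density at most $B$.
- **(P)** In addition, $\beta$ and the $d$ coordinates of $W$ are mutually independent.
- **(O)** In addition, the coordinates of $W$ have a common density with variance $\sigma^2$.

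Model (O) is the setting of the conjecture in [10]. Model (G) is the constant-envelope setting of [15, Theorem 2.3], where (1.1) holds. Throughout,
$$N:=KB\sigma L .$$

**Theorem 2.1 (The $2/7$ law).** *In model (P), every polygonal path with at most $m$ segments satisfies*
$$\boxed{\ \mathbb E\,\mathrm{kt}^\gamma\le C\min\{N,\ m^{5/7}N^{2/7}\}.\ }\tag{2.1}$$
*Conversely, let $K,m,B,\sigma,L$ satisfy $N\le mK^{7/4}$. Then there are a dimension $d$, a law in model (O), and a path of length $L$ with $m$ segments for which $\mathbb E\,\mathrm{kt}^\gamma\ge c\min\{N,m^{5/7}N^{2/7}\}$.*

The condition in the converse holds for all large $K$ when the other parameters are fixed. The theorem also shows that the order in (1.1) can be attained only when $N=O(m)$, that is, when the average segment has length $O(1/(KB\sigma))$.

The next result measures the contribution of independence.

**Theorem 2.2 (Dependent coordinates).** *For all $K,m,B,\sigma,L$, the supremum of $\mathbb E\,\mathrm{kt}^\gamma$ over dimensions, laws in model (G), and paths of length $L$ with at most $m$ segments is within universal constant factors of*
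$$\min\{N,\ m^{2/3}N^{1/3},\ mK\}.$$

We say that $\gamma$ has *total curvature at most $\kappa$* if $u$ has a version of Euclidean total variation at most $\kappa$.

**Theorem 2.3 (Curved paths).**

*(a) In model (G), every path of total curvature at most $\kappa$ satisfies*
$$\mathbb E\,\mathrm{kt}^\gamma\le C\min\{N,\sqrt{(1+\kappa)N}\}.\tag{2.2}$$
*For all $K,B,\sigma,L$ and $\kappa\ge1$, this order is attained in model (O) with $d=2$.*

*(b) Fix $B,\sigma$ and any rectifiable path in $\mathbb R^d$. The supremum of $\mathbb E\,\mathrm{kt}^\gamma$ over laws in model (G) is $o(K)$ as $K\to\infty$.*

Subtracting $\mathbb EW$ from all weights does not change the switches. In the upper bounds we therefore assume $\mathbb EW=0$.

## 3 Convex barriers on a segment

This section works in model (G). We replace the random envelope by a deterministic convex function, and then record the estimates that do not need independent coordinates.

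Let $V$ be the number of candidates that are the unique maximizer at some point of a given segment. Since the biases have conditional densities, almost surely there are no triple ties and no ties at the endpoints. The envelope is convex, so the segment carries exactly $V-1$ switches. On a polygonal path these counts add almost surely.

The count $V$ is lower semicontinuous in the parameters. Replace $W$ by $\sqrt{1-\eta^2}\,W+\eta\sigma G$, with $G$ an independent standard Gaussian vector, and let $\eta\downarrow0$. This preserves (G) and (P). By Fatou's lemma, on polygonal paths **we may assume that $W$ has a density in upper bounds, and we may use discrete weights in lower bounds.**

Parameterize the segment as $p+sv$, $0\le s\le1$, with $\|v\|=L$, and divide all weights and biases by $\sigma L$. A candidate $X=(w,b)$ has score and slope
$$f_X(s)=b+\sum_{k=1}^dw_k(p_k+sv_k),\qquad A(X)=v^\top w .$$
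Let $\mu$ be the law of $w$, and let $\Lambda$ be $K$ times the law of $X$. Then $A$ is atomless under $\mu$, and
$$\Lambda(dw,db)\le N\,\mu(dw)\,db,\qquad \int A^2\,d\mu\le1 .\tag{3.1}$$

A *$t$-barrier* is a continuous convex function $h$ on $[0,1]$ such that
$$\Lambda\{X:f_X(s)>h(s)\}\le t\quad\text{for every }s\in[0,1].$$
The *height* of $X$ above $h$ is $H(X)=\max_s\,(f_X(s)-h(s))$.

**Lemma 3.1 (Reduction to barriers).** *Let $\Theta\ge1$. If $\Lambda\{H>0\}\le t\Theta$ for every $t\ge1$ and every $t$-barrier, then $\mathbb EV\le C\Theta$.*

*Proof.* Define the depth of an affine function $\ell$ by
$$\operatorname{dep}(\ell)=\min_{s\in[0,1]}\Lambda\{f_X(s)>\ell(s)\}.$$
We show that deep candidates rarely win and that shallow candidates have little mass.

Suppose $\operatorname{dep}(\ell)\ge t$. Split the mass above $\ell(s)$ as $F^-(s)+F^+(s)$, according as $A(X)$ is at most or greater than the slope of $\ell$. By (3.1) both functions are continuous. The first is nonincreasing and the second is nondecreasing.

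If $F^-(1)\ge t/2$ or $F^+(0)\ge t/2$, any candidate in the corresponding set lies above $\ell$ throughout $[0,1]$. Otherwise $F^-(0)>t/2>F^-(1)$, so at some $s$ both masses are at least $t/2$. A candidate from the first set then lies above $\ell$ on $[0,s]$, and one from the second lies above it on $[s,1]$. In every case, $\ell$ exceeds the envelope of $K-1$ random candidates somewhere with probability at most
$$2\bigl(1-t/(2K)\bigr)^{K-1}\le2e^{-t/4}.$$

For $1\le t<K$, let $q(s)$ be the least $y$ with $\Lambda\{f_X(s)>y\}\le t$. This function is bounded and lower semicontinuous. Its convex envelope $h$ is continuous, and each value has a representation
$$h(s)=\theta q(s_1)+(1-\theta)q(s_2),\qquad s=\theta s_1+(1-\theta)s_2,\quad 0\le\theta\le1 .$$
A score above $h$ at $s$ is above $q$ at $s_1$ or at $s_2$, so $h$ is a $2t$-barrier. A score of depth less than $t$ exceeds $q\ge h$ somewhere. Hence $\Lambda\{\operatorname{dep}(f_X)<t\}\le2t\Theta$, and this bound is trivial for $t\ge K$. Grouping candidates by depth gives
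$$\mathbb EV\le\sum_{t=1}^\infty 2e^{-(t-1)/4}\cdot2t\Theta\le C\Theta.\qquad\square$$

Dividing $\Lambda$ by $t\ge1$ preserves (3.1), and it preserves the product form in model (P). From now on, $\Lambda$ is therefore any finite measure satisfying (3.1), and $h$ is a $1$-barrier.

Let $s(a)$ be the least maximizer of $as-h(s)$ on $[0,1]$. It is nondecreasing in $a$. For a slope interval $J=[a,a']$, put
$$I_J=[s(a),s(a')],\qquad \delta(J)=|J|\,|I_J|\le|J|,\qquad \omega(J)=\Lambda\{A\in J,\ H>0\}.$$
The difference quotients of $h$ on $I_J$ lie in $J$. Therefore
$$f_X(x)-h(x)\ge H(X)-|J|\,|x-s(A(X))|\qquad(A(X)\in J,\ x\in I_J).\tag{3.2}$$

**Lemma 3.2 (Cap estimates).** *For every integer $r\ge1$,*
$$\Lambda\{A\in J,\ H>\delta(J)/r^2\}\le2r .\tag{3.3}$$
*Moreover,*
$$\omega(J)\le1+N\delta(J),\tag{3.4}$$
$$\omega(J)\le2+3\bigl(N\delta(J)\,\mu\{A\in J\}\bigr)^{1/3},\tag{3.5}$$
$$\Lambda\{|A|>N,\ H>0\}\le2 .\tag{3.6}$$

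*Proof.* Put $a_i=a+i|J|/r$. Take as test points $s(a_i)$ and $s(a)+i|I_J|/r$, for $0\le i<r$. If $A\in[a_i,a_{i+1}]$, the largest test point $x\le s(A)$ satisfies $x\ge s(a_i)$ and $s(A)-x\le|I_J|/r$. Applying (3.2) to $[a_i,a_{i+1}]$ gives $f_X(x)-h(x)\ge H-\delta(J)/r^2$. The barrier property at the $2r$ test points proves (3.3).

For fixed $w$, the condition $0<H\le y$ confines $b$ to an interval of length $y$. Thus (3.1) and (3.3) give
$$\omega(J)\le2r+N\delta(J)\,\mu\{A\in J\}/r^2.$$
To get (3.5), take $r$ to be the least positive integer that is at least the cube root appearing there.

A candidate with $A\in J$ and $H>\delta(J)$ exceeds $h$ at $s(a)$, which gives (3.4) in the same way. Finally, a candidate with $H>|A|$ exceeds $h$ at a fixed minimizer of $h$. The left side of (3.6) is therefore at most $1+N\int_{|A|>N}|A|\,d\mu\le2$. $\square$

## 4 A fourth-root inequality for product laws

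We now assume $\Lambda=\mu\otimes\varrho$, where $\mu$ is a product probability measure on $\mathbb R^d$ and $\varrho$ is a finite measure on the biases. The goal of this section is the following estimate.

**Proposition 4.1 (Fourth-root inequality).** *Every compact slope interval satisfies*
$$\omega(J)\le1+C\,(N\delta(J))^{1/4}.$$

It rests on a lemma about candidates that nearly touch the barrier at well-spread points. In the lemma, $n$ measures how many such candidates there are, and $\lambda$ measures how likely their weights are.

**Lemma 4.2 (Exchange lemma).** *Let $Q$ be a probability measure on candidates under which $A$ is atomless and lies in a compact interval $J$. Let $s:J\to[0,1]$ be nondecreasing, and write $s_X=s(A(X))$. Suppose that $n,\lambda>0$ satisfy the following conditions.*

1. *$nQ\le\Lambda$, and the weight marginal of $\lambda Q$ is at most $\mu$.*
2. *$Q$-almost surely, $-|x-s_X|<f_X(x)-h(x)\le1$ for all $x\in[0,1]$.*
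3. *If $[a,a']\subset J$ and $q=Q\{a\le A\le a'\}\ge2/n$, then both $a'-a$ and $s(a')-s(a)$ are at least $q^4/512$.*

*Then $n\lambda\le C_0$ for a universal constant $C_0$.*

The proof uses only the product form of $\Lambda$ and the barrier property. It does not use (3.1).

*Proof.* Suppose $n\lambda>C_0$. We prove the following statement for $R=1,8,8^2,\dots$

> $\mathcal S(R)$: There are disjoint sets $P_1,\dots,P_{R-1}\subset\{1,\dots,d\}$ and events $E_j\subset\mathbb R^d$ such that $E_j$ depends only on the coordinates in $P_j$, $\mu(E_j)\le\frac12$, and $E=\bigcap_jE_j$ satisfies $Q\{w\in E\}\ge1/R$.

By independence and condition 1, $\mathcal S(R)$ implies $\lambda\le R\,2^{1-R}$. This is impossible for large $R$, so the induction will prove the lemma.

The statement $\mathcal S(1)$ is trivial. Assume $\mathcal S(R)$, and put
$$Q'=Q(\,\cdot\mid w\in E)\le RQ,\qquad \varepsilon=\frac{2^{-R}}{n\lambda}.$$
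The bound on $\lambda$ gives $1/n\le2R\varepsilon$. Set
$$M=240R,\qquad g=\frac{(MR)^{-4}}{512},\qquad\eta=\frac{g^2}{8},\qquad \xi=\frac{408R^4\varepsilon}{\eta^{3}} .$$
We have $\varepsilon\le2^{-R}/C_0$, and all other factors are fixed powers of $R$. Hence one universal choice of $C_0$ ensures, for every $R$, that
$$\frac2n\le\frac1{MR},\qquad 4M^2\xi\le\frac1{(32R)^2}.\tag{4.1}$$

Regard the bias as coordinate $0$, and let $P_0$ consist of the coordinates of $\{0,\dots,d\}$ outside $P_1,\dots,P_{R-1}$. There are now $R$ blocks. Let $X,Y$ be independent with law $Q'$.

*Step 1: exchanges inside one block.* For a deterministic $S\subset P_j$, let $X^S,Y^S$ be the candidates obtained by exchanging the coordinates in $S$. We claim that, for each fixed $x\in[0,1]$,
$$\mathbb P\{f_{X^S}(x)>h(x)\}\le4R^2\varepsilon.\tag{4.2}$$

The bias $b^*$ of $X^S$ is the bias of a specified one of $X,Y$. By condition 1, the law of $(w_X,w_Y,b^*)$ is at most $\frac{R^2}{n\lambda}\,\mu\otimes\mu\otimes\varrho$. Exchanging weight coordinates preserves $\mu\otimes\mu$. So the law of $(X^S,w_{Y^S})$ is at most $\frac{R^2}{n\lambda}\,\Lambda\otimes\mu$.

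The weight of $Y^S$ still lies in $\bigcap_{i\ne j}E_i$, which has $\mu$-measure at most $2^{2-R}$. The event in (4.2) places $X^S$ in a set of $\Lambda$-measure at most $1$. This proves the claim.

*Step 2: fractional exchanges.* Fix $x\in[0,1]$ and $\rho\in[0,1]^{d+1}$. Let $\Delta_k$ be the contribution of coordinate $k$ to $f_Y(x)-f_X(x)$. We claim that
$$\mathbb P\Bigl\{f_X(x)>h(x)-\frac\eta R,\ \ \sum_{k=0}^d\rho_k\Delta_k\ge2\eta\Bigr\}\le\frac{136R^3\varepsilon}{\eta^2}.\tag{4.3}$$

Choose a random set $S\subset\{0,\dots,d\}$, independently of $X,Y$, by tossing a fair coin between two rules. The first includes each $k$ independently with probability $\rho_k$. The second includes each $k$ independently with probability $\frac12$. Fix $X,Y$ in the event of (4.3), and put $Z=\sum_{k\in S}\Delta_k$.

If $\|\Delta\|_2\le8$, then under the first rule $Z$ has mean at least $2\eta$ and variance at most $16$. Cantelli's inequality gives $Z>\eta$ with probability at least $\eta^2/17$.

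Suppose $\|\Delta\|_2>8$. Condition 2 gives $\sum_k\Delta_k\ge-2$. Under the second rule, therefore, $Z\ge-1+\frac12\sum_k\epsilon_k\Delta_k$ with independent fair signs $\epsilon_k$. The signed sum is symmetric and has fourth moment at most $3\|\Delta\|_2^4$. By the Paley–Zygmund inequality, it is at least $\|\Delta\|_2/2$ with probability at least $3/32$. In that event $Z>1\ge\eta$.

In both cases $Z>\eta$ with probability at least $\eta^2/34$. When this happens, some block satisfies $\sum_{k\in S\cap P_j}\Delta_k>\eta/R$, and then $X^{S\cap P_j}$ exceeds $h$ at $x$. By (4.2), conditionally on $S$, the probability that this occurs for some $j$ is at most $4R^3\varepsilon$. This proves (4.3).

*Step 3: partial slopes are nearly extremal.* If $v_k\neq0$, put $z_k=-p_k/v_k$, so that coordinate $k$ contributes $w_kv_k(x-z_k)$ to the score at $x$. For $U\subset\mathbb R$ define
$$A_U(X)=\sum_{k:\ v_k\ne0,\ z_k\in U}w_kv_k .$$
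In particular, $A_{\mathbb R}=A$. Call the ordered pair $(X,Y)$ *$U$-bad* if either
$$U\subset(-\infty,s_X-g]\quad\text{and}\quad A_U(Y)\ge A_U(X)+g/4,$$
or
$$U\subset[s_X+g,\infty)\quad\text{and}\quad A_U(Y)\le A_U(X)-g/4 .$$
We claim that, for every deterministic $U$,
$$\mathbb P\{(X,Y)\text{ is }U\text{-bad}\}\le\xi.\tag{4.4}$$

Take a grid in $[0,1]$ that contains both endpoints, has mesh at most $\eta/R$, and has at most $3R/\eta$ points. To each grid point $x$ at distance at least $g$ from $U$, attach the deterministic vector with $\rho_k=g/|x-z_k|$ when $z_k\in U$, and $\rho_k=0$ for all other coordinates.

For a bad pair, round $s_X$ to a grid point $x$, upward in the first case and downward in the second. Then $x$ is at distance at least $g$ from $U$. Condition 2 gives $f_X(x)>h(x)-\eta/R$, and
$$\sum_k\rho_k\Delta_k=g\,|A_U(Y)-A_U(X)|\ge g^2/4=2\eta .$$
Summing (4.3) over the grid proves (4.4).

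*Step 4: many coordinate sets separate left from right.* Cut $J$ at points $a_0<\dots<a_M$ into intervals $J_i=[a_{i-1},a_i]$ with $Q'\{A\in J_i\}=1/M$. Put $s_i=s(a_i)$. Each interval has $Q$-mass at least $1/(MR)$, so (4.1) and condition 3 give
$$a_i-a_{i-1}\ge g,\qquad s_i-s_{i-1}\ge g .$$
Consider the $16R$ disjoint windows
$$U=(s_i,s_{i+5}],\qquad i=80R+5l,\quad0\le l<16R .$$
For a given window, draw four independent candidates from $Q'$, conditioned as follows:
$$A(X^-)\le a_{60R},\qquad A(Y^-)\in J_{i+2},\qquad A(Y^+)\in J_{i+4},\qquad A(X^+)\ge a_{180R}.$$
Each conditioned law is at most $MQ'$. The laws of $X^\pm$ do not depend on the window. By (4.4), outside an event of probability at most $4M^2\xi$, all of the following hold:

- $(Y^-,Y^+)$ is not $(-\infty,s_i]$-bad;
- $(Y^+,Y^-)$ is not $(s_{i+5},\infty)$-bad;
- neither $(X^+,Y^+)$ nor $(X^-,Y^-)$ is $U$-bad.

We have $A(Y^+)-A(Y^-)\ge g$. By the first two properties, each of the two half-lines outside $U$ contributes less than $g/4$ to this difference. Hence $A_U(Y^+)-A_U(Y^-)>g/2$. The third property now gives
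$$A_U(X^+)>A_U(Y^+)-g/4>A_U(Y^-)+g/4>A_U(X^-).$$
With $\theta=1/(32R)$, (4.1) yields
$$\mathbb P\{A_U(X^+)\le A_U(X^-)\}\le\theta^2.\tag{4.5}$$

*Step 5: closing the induction.* Choose a quantile $c_U$ with
$$\mathbb P\{A_U(X^-)>c_U\}\le\theta\le\mathbb P\{A_U(X^-)\ge c_U\}.$$
Independence and (4.5) give $\mathbb P\{A_U(X^+)\le c_U\}\le\theta$. By a union bound, $X^+$ satisfies $A_U>c_U$ for all $16R$ windows with probability at least $\frac12$. Likewise, $X^-$ satisfies $A_U\le c_U$ for all windows with probability at least $\frac12$.

For each window, one of the complementary events $\{A_U>c_U\}$ and $\{A_U\le c_U\}$ has $\mu$-measure at most $\frac12$. We can therefore select $8R-1$ such events, all of the same type. They depend on disjoint coordinate sets. The conditioning events for $X^\pm$ have $Q'$-mass $\frac14$, so the intersection of the selected events has $Q'$-mass at least $\frac18$. Its $Q$-mass is at least $1/(8R)$. This is $\mathcal S(8R)$. $\square$

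*Proof of Proposition 4.1.* We pass to a nearly extremal subinterval, on which condition 3 holds automatically. Fix a compact interval $J_0$ with $\omega(J_0)>1$, and put
$$\Xi=\sup\Bigl\{\frac{(\omega(J)-1)^4}{\delta(J)}:\ J\subset J_0\text{ a compact interval},\ \omega(J)>1\Bigr\}.$$
By (3.4), each denominator is positive and each ratio is at most $N\omega(J)^3$. Thus $\Xi<\infty$, and it suffices to show $\Xi\le CN$.

Choose $J$ with ratio at least $\Xi/2$, and write $\omega=\omega(J)$ and $\delta=\delta(J)$. If $\omega<8$, the preceding bound finishes the proof. Otherwise put $r=\lfloor\omega/4\rfloor\ge\omega/8$ and
$$T=\{A\in J,\ 0<H\le\delta/r^2\},\qquad n=\Lambda(T),\qquad Q=\frac{\Lambda|_T}{n},\qquad\lambda=\frac{nr^2}{N\delta}.$$
By (3.3), $n\ge\omega/2$. By (3.1), the weight marginal of $\Lambda|_T$ is at most $N\delta r^{-2}\mu$. This gives condition 1.

Map $I_J$ affinely onto $[0,1]$, and divide the scores and $h$ by $\delta$. This changes $p$ and $v$, rescales the bias, and divides slopes by $|J|$. It preserves the product form, the barrier property, and condition 1. Condition 2 follows from (3.2) and the definition of $T$.

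For condition 3, let $J'\subset J$ have $Q$-mass $q\ge2/n$. Then $\omega(J')-1\ge qn/2\ge q\omega/4$. The choice of $J$ gives
$$\frac{|J'|}{|J|}\cdot\frac{|I_{J'}|}{|I_J|}=\frac{\delta(J')}{\delta}\ge\frac{q^4}{512}.$$
Both factors on the left are at most $1$, so each is at least $q^4/512$.

Lemma 4.2 now yields
$$C_0\ge n\lambda=\frac{n^2r^2}{N\delta}\ge\frac{\omega^4}{256N\delta}\ge\frac{\Xi}{512N}.\qquad\square$$

## 5 Polygonal rank laws and their sharpness

We first assemble the upper bounds. We then give three constructions, all using the same kind of bias law.

*Proof of the upper bounds in Theorems 2.1 and 2.2.* Consider one segment with $N\ge1$, and let $1\le D\le N$. For $D_j=2^jD\le N$, the intervals $J=\pm[D_j,2D_j]$ satisfy $\delta(J)\le D_j$ and $\mu\{A\in J\}\le D_j^{-2}$. By (3.5), $\omega(J)\le5(N/D_j)^{1/3}$. Summing this geometric series and adding (3.6) gives
$$\Lambda\{H>0\}\le\omega([-D,D])+C(N/D)^{1/3}.\tag{5.1}$$

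In model (G), take $D=1$ and use (3.5). The right side is at most $CN^{1/3}$. In model (P), Proposition 4.1 bounds it by
$$1+C(ND)^{1/4}+C(N/D)^{1/3},$$
which is at most $CN^{2/7}$ for $D=N^{1/7}$. Lemma 3.1 transfers both bounds to the expected switch count. For $N<1$, the same bounds on the switch count follow from (1.1).

Now let the path have segments of lengths $L_i$, and put $N_i=KB\sigma L_i$. Concavity gives $\sum_iN_i^\alpha\le m^{1-\alpha}N^\alpha$ for $\alpha=2/7$ and $\alpha=1/3$. The remaining terms in the two minima come from (1.1) and from $V\le K$. $\square$

For $0<\pi\le1$, the *two-tier bias of mass $\pi$* has density $B$ on $[0,\pi/B]$ and on an interval of length $(1-\pi)/B$ placed far below it. A candidate with bias in the upper interval is called *high*. Our weights will be bounded, so we can place the lower interval so that every high candidate beats every candidate that is not high along the whole path.

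**Lemma 5.1 (Zigzags).** *Let $n\ge1$ be an integer and $0<\theta\le1$. There are a law in model (O) with $d=2$ and a path of length $L$, with $n$ segments and total curvature $2(n-1)\theta$, such that*
$$\mathbb E\,\mathrm{kt}^\gamma\ge c\min\{n,\theta N\}.$$

*Proof.* Take segments of length $L/n$ with alternating tangents $(\sqrt{1-\theta^2},\pm\theta)$, placed so that the second coordinate oscillates between $\pm\theta L/(2n)$. Let $W$ be uniform on $\{-\sigma,\sigma\}^2$, and take $\pi=1/K$.

Exactly two candidates are high with probability $\frac12(1-1/K)^{K-1}\ge1/(2e)$. Given this, their weights agree in the first coordinate and differ in the second with probability $\frac14$. Independently, their biases differ by less than $\sigma\theta L/n$ with probability at least $\min\{1,\theta N/n\}$. When all these events occur, every segment carries a switch. The smoothing in Section 3 moves the example into model (O). $\square$

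*Proof of the lower bounds in Theorems 2.1 and 2.2.* Traversing a segment of length $L/m$ back and forth, $m$ times in all, multiplies its count by $m$. So it suffices to treat $m=1$. Lemma 5.1 with $n=\theta=1$ already gives the lower bound $c\min\{1,N\}$.

For an integer $n\ge1$, take $d=n$ and define the affine functions
$$\ell_k(s)=1+s^2-(s-k/n)^2,\qquad1\le k\le n .$$
At $s=k/n$, the function $\ell_k$ exceeds zero and every other $\ell_j$ by at least $n^{-2}$. Use the segment $s\mapsto\alpha(\ell_1(s),\dots,\ell_n(s))$, $0\le s\le1$, with $\alpha$ chosen to give length $L$. The slopes of the $\ell_k$ lie in $(0,2]$, so $\alpha\ge L/(2\sqrt n)$.

*Independent coordinates.* Suppose $1\le N\le K^{7/4}$, and set
$$n=\lfloor N^{2/7}\rfloor,\qquad\pi=\frac{n^2}{K}\le1,\qquad q=\frac1{16n^2},\qquad a=\frac{\sigma}{\sqrt{q(1-q)}}\ge4n\sigma .$$
Let each weight coordinate independently equal $a$ with probability $q$, and $0$ otherwise. Its variance is $\sigma^2$.

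At $s=k/n$, the weight $ae_k$ beats the weights $0$ and $ae_j$, $j\ne k$, by at least
$$a\alpha n^{-2}\ge2\sigma Ln^{-3/2}.$$
High biases differ by at most $\pi/B=\sigma Ln^2/N\le\sigma Ln^{-3/2}$. Hence the winner at $s=k/n$ has weight $ae_k$, provided that some high candidate has this weight and no high candidate has two or more nonzero coordinates.

A given candidate is high with weight $ae_k$ with probability $\pi q(1-q)^{n-1}\ge15/(256K)$. The expected number of high candidates with two or more nonzero coordinates is at most $K\pi(nq)^2/2=1/512$. Both requirements therefore hold with probability at least
$$1-e^{-15/256}-\frac1{512}\ge\frac1{20}.$$
Thus $\mathbb E\,\mathrm{kt}^\gamma=\mathbb EV-1\ge n/20-1$. We use this example when $n\ge40$, after smoothing the weights, and Lemma 5.1 otherwise. This proves Theorem 2.1.

*Dependent coordinates.* Suppose $N\ge4$. Take $n=\min\{K,\lfloor(N/4)^{1/3}\rfloor\}$ and $\pi=n/K$. Let $W$ be uniform on $\{\sigma\sqrt n\,e_k:1\le k\le n\}$, so that $\operatorname{Cov}(W)\preceq\sigma^2I_n$.

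At $s=k/n$, the $k$th weight has an advantage of at least $\sigma L/(2n^2)$. High biases differ by at most $\sigma L/(4n^2)$. Each weight occurs among the high candidates with probability $1-(1-1/K)^K\ge\frac12$, so $\mathbb E\,\mathrm{kt}^\gamma\ge n/2-1$. Lemma 5.1 covers the cases $n<4$ and $N<4$. This proves Theorem 2.2. $\square$

## 6 Curved paths

This section proves Theorem 2.3, using the arclength parametrization and the original scale of the scores. At a switch where $\gamma$ is differentiable, let $a^-\le a^+$ be the derivatives of the two tied scores, and call $a^+-a^-$ the *gap*. The bias density limits the number of small gaps, and the geometry of the path limits the number of large ones.

**Lemma 6.1 (Switches with small gaps).** *In model (G), a fixed null set of parameters almost surely contains no switch. Let $\Phi(s,w)\ge0$ be measurable. The expected number of switches at which the gap is at most $\Phi(s,W_i)$ for one of the two tied candidates $i$ is at most*
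$$KB\int_0^L\mathbb E\,\Phi(s,W)\,ds .$$

*Proof.* Condition on all parameters except $\beta_i$. The function $\psi(s)=\max_{j\ne i}f_j(s)-W_i^\top\gamma(s)$ is Lipschitz, and a switch involving $i$ solves $\psi(s)=\beta_i$. Lipschitz functions map null sets to null sets, which proves the first assertion.

At a switch involving $i$ where $\gamma$ is differentiable, the gap equals $|\psi'(s)|$. Let $F$ be the set where $\psi'$ exists and $|\psi'(s)|\le\Phi(s,W_i)$. By the one-dimensional area formula, the conditional expected number of solutions in $F$ is at most $B\int_F|\psi'|\,ds$. Average and sum over $i$. $\square$

*Proof of Theorem 2.3(a).* Let $Du$ be the derivative measure of $u$, and put
$$\nu=|Du|+\frac{1+\kappa}{L}\,ds .$$
Its total mass is at most $1+2\kappa$. Write $Du=\zeta\,d\nu$, where $\|\zeta\|\le1$ and $\int\|\zeta\|\,d\nu\le\kappa$. Define
$$G(s,w)=|w^\top u(s)|+\sup_{I\ni s}\frac1{\nu(I)}\int_I|w^\top\zeta|\,d\nu\le2\|w\|,$$
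where $I$ ranges over open intervals.

This maximal operator is bounded on $L^2(\nu)$ by a universal constant. Indeed, every finite family of intervals has a subfamily with the same union and overlap at most two. That gives weak type $(1,1)$, and Marcinkiewicz interpolation applies. Since $ds\le\frac{L}{1+\kappa}\,d\nu$, we obtain
$$\int_0^L\mathbb E\,G(s,W)^2\,ds\le2\sigma^2L+\frac{CL}{1+\kappa}\,\sigma^2\kappa\le C\sigma^2L .\tag{6.1}$$

Almost surely no switch lies at an atom of $\nu$. Let $s_1<\dots<s_r$ be any switches at which both tied candidates satisfy $G\le T$. Let $i$ be the candidate with derivative $a_l^+$ at $s_l$, and let $j$ be the candidate with derivative $a_{l+1}^-$ at $s_{l+1}$.

The score $f_i$ is maximal at $s_l$, and $f_j$ is maximal at $s_{l+1}$. Hence the chord slope of $f_j$ over $[s_l,s_{l+1}]$ is at least that of $f_i$. Each chord slope differs from the corresponding endpoint derivative by at most $T\nu([s_l,s_{l+1}])$. Therefore
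$$a_l^+-a_{l+1}^-\le2T\,\nu([s_l,s_{l+1}]).$$
Telescoping gives
$$\sum_{l=1}^r(a_l^+-a_l^-)\le2T+2T(1+2\kappa)=4T(1+\kappa).\tag{6.2}$$

Classify the switches by the larger of the two values of $G$. Class $0$ corresponds to $\mathcal T_0=[0,\sigma]$, and class $k\ge1$ to $\mathcal T_k=(2^{k-1}\sigma,2^k\sigma]$. Fix $\theta>0$. By (6.2), class $k$ has at most $2^{k+2}\sigma(1+\kappa)/\theta$ switches with gap greater than $\theta$.

For the other switches in the class, apply Lemma 6.1 with $\Phi=\theta\,\mathbf 1\{G\in\mathcal T_k\}$. By (6.1) and Chebyshev's inequality, their expected number is at most $CKBL\theta\,4^{-k}$. Optimizing $\theta$ bounds the expected size of class $k$ by $C\,2^{-k/2}\sqrt{(1+\kappa)N}$. Summing over $k$ and using (1.1) proves (2.2).

For the lower bound, apply Lemma 5.1 with $n=\lceil\sqrt{\kappa N}\rceil$ and $\theta=\frac12\min\{1,\sqrt{\kappa/N}\}$. The path has total curvature at most $\kappa$, and its expected count is at least $c\min\{N,\sqrt{\kappa N}\}$. $\square$

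*Proof of Theorem 2.3(b).* Fix $T,\theta>0$. Since $\gamma$ is differentiable almost everywhere, there are $r>0$ and a set $Z$ of measure at most $\theta L/T$ such that
$$\Bigl\|\frac{\gamma(x)-\gamma(s)}{x-s}-u(s)\Bigr\|\le\frac{\theta}{4T}\qquad(s\notin Z,\ 0<|x-s|\le r).$$
Apply Lemma 6.1 with
$$\Phi(s,w)=\theta+2\|w\|\,\mathbf 1\{\|w\|>T\}+2T\,\mathbf 1_Z(s).$$
The expected number of switches that it covers is at most $KBL(3\theta+2d\sigma^2/T)$.

Every remaining switch lies outside $Z$, has gap greater than $\theta$, and involves two weights of norm at most $T$. For two such switches $s<s'\le s+r$, the comparison of chord slopes gives
$$a^-(s')\ge a^+(s)-\theta/2>a^-(s)+\theta/2 .$$
Since $|a^-|\le T$, there are at most $\lceil L/r\rceil(1+4T/\theta)$ remaining switches. This number depends neither on $K$ nor on the law. Divide by $K$ and let $K\to\infty$. Then let $\theta\downarrow0$ and $T\uparrow\infty$. $\square$

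## 7 Relation to prior work, limitations, and outlook

We close by identifying the ideas taken from earlier work and the questions that remain.

The closest result is [15], which established (1.1) and its optimality on shrinking segments. We do not improve its constant in that regime. Theorems 2.1–2.3 improve the order once $N$ is large compared with the number of segments or with $1+\kappa$. Bounds for whole networks under bias-density assumptions appear in [11, 16]. Lemma 6.1 is a marked version of the area-formula computations used in those papers and in [15].

Section 3 adapts established tools for random polytopes. These are Efron's leave-one-out identity [8], the wet parts and cap coverings of Bárány and Larman [3], the extension of wet parts to arbitrary measures [2], and the link between halfspace depth and containment in a random hull [12]. The exponent $1/3$ in Theorem 2.2 goes back to Rényi and Sulanke [14], and related estimates are known for perturbed point sets [6]. We include that theorem to show the role of independence.

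For product laws in fixed dimension, counting maximal vectors gives $O_d((\log K)^d)$ expected hull vertices in $\mathbb R^{d+1}$ [4, 7]. That estimate is not uniform in $d$. It shows that the dimension must grow in the lower bound of Theorem 2.1, where we use $d\asymp K^{2/7}$. Recent work on high-dimensional product laws counts facets of the full hull [5], whereas switches concern a planar projection.

To our knowledge, Lemma 4.2, the fourth-root inequality, the exponent $2/7$, and the curvature law are new. The choice of a nearly extremal subinterval in Section 4 follows the two-ends reduction associated with Wolff [17]. In Section 6, classification by a maximal function is borrowed from Lipschitz truncation [1]. The division into small and large gaps resembles the angle arguments used for smoothed shadow bounds [13].

The constant from Lemma 4.2 is very large, and we have not optimized it. We do not determine the order in model (P) on very long segments, where $N>mK^{7/4}$, or the transition between Theorems 2.1 and 2.3 as $\kappa\downarrow0$. All results concern expectations for a single unit with iid candidates. Sharp constants and concentration remain open.
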